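# Least Fisher information and local minimax rates in the multiplicative model for truncated and censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how much the dimension reducing model $Y=m(X)\varepsilon$ is worth when $Y$ is seen only in a layer between a deductible and a limit. Pareto errors then carry no information about $m$, so we impose no identification condition. We assume that the model holds, that the exposure is bounded below on the layer, and that the error hazard and $\log m$ lie in known Hölder balls of smoothness $s,\beta\ge\max(1,d/2)$, where $d$ is the number of covariates. We construct one estimator of the conditional hazard and density and bound its error separately for each error distribution. The bound holds inside the layer and at the points beyond it that the model connects to the layer. It is governed by the least Fisher information in a shrinking tube around the true hazard. A local minimax lower bound has the same form, apart from constants, an arbitrarily thin margin at the ends of the layer, and rates slower than every power of $n$. We also obtain an honest confidence set for $m$ up to a constant factor, and the exact worst case uniform rate in the interior of the layer. For $d=1$ and $s=\beta=2$, every order between $(\log n/n)^{2/5}$ and $(\log n/n)^{4/11}$ occurs as a local minimax rate.

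**Keywords** Censoring · Counting process theory · Heavy tails · Least favourable distribution · Local minimax rate · Truncation · Weak identification

## 1 Introduction

Consider independent copies of a pair $(X,Y)$, where $Y$ is the size of an insurance claim and $X$ is a vector of $d$ risk factors. Claims below a deductible never reach the insurer, and claims above a limit are recorded at the limit. We call such data filtered. The aim is to estimate the conditional density of large claims.

Buch-Kromann and Nielsen (2012), extending Buch-Kromann et al. (2011), guide a kernel estimator by the multiplicative model

$$Y=m(X)\,\varepsilon,\qquad \varepsilon\text{ independent of }X. \tag{1}$$

Their asymptotic theory treats the guide as a fixed function, which changes the bias constant of an estimator with the two-dimensional rate $n^{-1/3}$. It leaves open what (1) is worth when both components must be learned from the filtered data.

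Heavy tails make this question delicate. If $\varepsilon$ is Pareto, the distribution of a claim above a high deductible does not depend on $m$. The usual heavy-tailed loss distributions approach a Pareto distribution in the tail, so the information about $m$ fades in the region of greatest interest.

Van Keilegom and Akritas (1999) showed that a model such as (1) transfers tail information between covariate values, and Van Keilegom and Veraverbeke (2002) applied this to densities and hazards. Lewbel and Linton (2002), Chen et al. (2005) and Linton et al. (2011) estimate the regression function from censored or truncated data. These papers fix a distribution under which the regression function is identified. Gatti and Wüthrich (2023) discuss parametric extrapolation outside a layer.

Model (1) is also a composite function model. Under integrated squared error such models can be estimated at the rates of their components; see Horowitz and Mammen (2007) and Baraud and Birgé (2014). Juditsky et al. (2009) discovered that uniform error behaves differently. The exponent $s/(2s+1+d/\beta)$ that appears below, including its value $4/11$, is already in their lower bound for Gaussian white noise. Their upper bound is a worst case result for smoothness at most two. It concerns a larger class, whose exponent is $1/3$ for twice differentiable functions of two variables.

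We give a theory that applies to each error distribution separately. Let $a^2$ be the smallest Fisher information for scale among the hazards in a shrinking tube around the true one. Then $\log m$ can be recovered, up to an additive constant, to the order

$$\tau=\{\log n/(na^2)\}^{\beta/(2\beta+d)}.$$

The error of the conditional hazard is at most of the order of the one-dimensional rate plus the change in the hazard under a shift of order $\tau$. The estimator is not told $a$, and $a=0$ is allowed. Section 4 states the assumptions and the sense in which the bound cannot be improved.

Several ingredients are borrowed. Least favourable scores and their variational inequality are due to Huber (1964). Donoho (1988) minimised Fisher information over data-based neighbourhoods, and minimisation in a tube is the taut string idea; see Davies and Kovac (2001). Gupta et al. (2022) use a smoothed Fisher information for a single location parameter. Confidence regions defined by many linear constraints appear in Davies et al. (2009). Linear estimators built for pairs of convex models appear in Cai and Low (2004) and Juditsky and Nemirovski (2020). The main new step is to show that a least favourable score, learned without identifying $m$, gives a monotone estimating equation over the whole range of remaining uncertainty about $m$.

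Section 2 sets up the model and Sect. 3 defines the estimator. Section 4 contains the theorems, Sect. 5 gives examples and Sect. 6 concludes. The proofs are in the appendices.

## 2 The model

Let $T$ be the deductible, $U$ the limit and $\tilde Y=\min(Y,U)$. We observe $n$ independent and identically distributed reported claims, that is, claims with $\tilde Y>T$. On the logarithmic axis put

$$N(t)=1\{\log\tilde Y\le t,\ Y\le U\},\qquad R(t)=1\{\log T<t\le\log\tilde Y\}.$$

Let $\alpha(x,t)$ be the hazard of $\log Y$ given $X=x$. We assume independent filtering: $N$ has intensity $\alpha(X,t)R(t)$ in a filtration where $X$ is known from the start and $R$ is predictable.

We use only the data in $\mathcal X\times I$, where $\mathcal X=[0,1]^d$ and $I=[-H,H]$ is the *layer*. A change of monetary unit moves the layer anywhere in the tail. Write $I(r)=[-H+r,H-r]$ and fix a margin $0<\theta<\min(1,H/3)$.

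With $g=\log m$, model (1) says that

$$\alpha(x,t)=\lambda\{t-g(x)\}, \tag{2}$$

where $\lambda$ is the hazard of $\log\varepsilon$. A constant $\lambda$ corresponds to a Pareto distribution. The function $g$ is determined at best up to an additive constant, so we measure its error by the oscillation $\operatorname{osc}=\sup-\inf$.

Let $\|f\|_s$ be the Hölder norm of order $s$. It is the maximum of the uniform norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest of them. Let $\mathcal M(L)$ consist of the pairs $\lambda:\mathbb R\to[1/L,\infty)$ and $g:\mathcal X\to\mathbb R$ with $\|\lambda\|_s\le L$ and $\|g\|_\beta\le L$. The function $\lambda$ need agree with the true hazard only at the arguments $t-g(x)$ with $(x,t)\in\mathcal X\times I$. We use (2) to define $\alpha$ for all $t$.

A point $(x,t)$ is *reachable* if $t-g(x)=t'-g(x')$ for some $(x',t')\in\mathcal X\times I(\theta)$. Such a point may lie above the limit or below the deductible.

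The conditional density of $\log Y$, given that it exceeds $t_0$, is

$$f_x(t)=\alpha(x,t)\exp\Big\{-\int_{t_0}^t\alpha(x,v)\,dv\Big\}, \tag{3}$$

and conversely $\alpha(x,t)=f_x(t)/\{1-\int_{t_0}^tf_x\}$. For hazards in $[1/L,L]$ on a bounded interval starting at $t_0$, both maps are Lipschitz in the uniform norm. Uniform bounds for the hazard and the density on such an interval are therefore equivalent, and we state them for the hazard.

## 3 Estimating the conditional density

Put

$$e_n=\frac{\log n}{n},\quad \gamma=\frac d\beta,\quad h=e_n^{1/(2s+1+\gamma)},\quad \delta=h^s,\quad b=e_n^{1/(2s+1)},\quad \psi=b^s .$$

Thus $\psi$ is the uniform rate for a one-dimensional hazard, and $\psi\le\delta$. A dot denotes a derivative. Primes distinguish different pairs in $\mathcal M(L)$ and their hazards. The tuning constants $C_0,C_*,c_0,\rho$ are fixed in the proofs.

Let $K$ be a smooth symmetric kernel supported in $[-1,1]$, with integral one, vanishing moments of orders $1,\dots,\lceil s\rceil$, and $\int|K|\le3/2$. A small correction of a narrow probability density has these properties. Write $K_h(u)=h^{-1}K(u/h)$.

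All polynomials in $x$ have degree less than $\beta$. By Markov's inequality for polynomials, there is an integer $q$ with the following *norming property*. If a cube is cut into $q^d$ equal cubes and a point is chosen in each, then the supremum of $|P|$ on the large cube is at most twice its maximum over these points, for every polynomial $P$.

### 3.1 Linear statistics that need no model for the exposure

Split the sample into three parts of size $\lfloor n/3\rfloor$. Cut $\mathcal X$ into equal cubes, and each cube into $q^d$ equal cells of volume between $C_0e_n$ and $2C_0e_n$.

Fix a part $j$ and a point $(x,t)$, and consider the claims at risk at $t$ in the cube containing $x$. Weight each by the reciprocal of the number at risk in its cell. Let $l_i(x,t)$ be the coefficients that evaluate the resulting weighted least squares polynomial fit at $x$. Set them to zero if some cell of the cube has fewer than $\log n$ claims at risk. For a bounded function $W$ on $\mathcal X\times I$, define

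$$Z_j(W)=\sum_{i\in\text{part }j}\int\Big\{\int W(x,t)\,l_i(x,t)\,dx\Big\}\,dN_i(t).$$

This is a strongly undersmoothed estimator of $\int W\alpha$, of the type studied by Li and Doss (1995). A pair $(\lambda',g')$ *fits* a list of kernels on part $j$ if every $W$ in the list satisfies

$$\Big|Z_j(W)-\int W\alpha'\Big|<C_*\big(e_n^{1/2}\|W\|_{L^2}+e_n\|W\|_\infty\big). \tag{4}$$

Kernels not supported in $\mathcal X\times I$ are removed from all lists.

### 3.2 The pilot set

Put $\vartheta=\theta/12$. Cut $\mathcal X$ into a fixed number of equal closed cubes, called *blocks*, on each of which every $g$ with $\|g\|_\beta\le L$ oscillates by at most $\vartheta$. Let $\mathcal P$ be the polynomials with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$.

For $n^{-1/2}\le\sigma\le1$, let $\mathcal Q(\sigma)$ be a subdivision of each block into at least $q^d$ equal cubes with side of order $\sigma^{1/\beta}$. We choose the side so that, for large $n$, every such $g$ plus a bounded constant is within $\sigma$ of a rounded Taylor polynomial in $\mathcal P$ on each cube. The cubes have volume $|Q|\asymp\sigma^\gamma$.

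The next lemma gives a kernel that smooths correctly along two polynomial surfaces at once.

**Lemma 1** *Let the polynomials $P,P'$ agree at some point of a cube $Q$, and let $V=\max_Q|P-P'|$. There is a function $W$ supported in $\{x\in Q,\ |t-P(x)|\le V+h\}$ such that, for every continuous $f$,*

$$\iint W(x,t)f\{t-P(x)\}\,dx\,dt=\iint W(x,t)f\{t-P'(x)\}\,dx\,dt=\int K_hf .$$

*Moreover, $\int|W|\le C$ and $\|W\|_\infty\le C/(h|Q|)$, where $C$ depends only on $d,\beta,K$. If $P=P'$, we take $W=|Q|^{-1}1_Q(x)K_h\{t-P(x)\}$.*

*Proof* See Appendix A. □

Put $\sigma_1=c_0h$. For each $Q\in\mathcal Q(\sigma_1)$ and $P,P'\in\mathcal P$, let $z$ be the value of $P-P'$ on $Q$ that is closest to zero, and take the kernel of Lemma 1 for $(Q,P,P'+z)$. The *pilot set* $\mathcal M_1$ consists of the pairs in $\mathcal M(L)$ that fit this list on part 1.

### 3.3 Correction by the least favourable score

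Fix a block $\mathcal C$. Shift each pair, without changing its conditional hazard, so that its second component vanishes at the centre of $\mathcal C$. Let $w\le2\vartheta$ be the supremum of $\operatorname{osc}_{\mathcal C}(g'-g'')$ over two members of $\mathcal M_1$.

Choose a member $(\lambda_*,g_*)$, a cube $Q_*\in\mathcal Q(\sigma_1)$ in $\mathcal C$, and a rounded Taylor polynomial $P_*$ within $\sigma_1$ of $g_*$ on $Q_*$. Define

$$\bar\lambda(u)=|Q_*|^{-1}\int_{Q_*}\lambda_*\{u+P_*(x)-g_*(x)\}\,dx .$$

For $0\le k\le k_n=\lfloor\vartheta/(2h)\rfloor$, put $J_k=I(11\vartheta-2kh)$. Let $\mathcal T_k$ be the convex set of $2L$-Lipschitz functions on $J_k$ that are within $\rho\delta$ of $\bar\lambda$. Let $\mu_k$ minimise $\|\dot\mu\|_{L^2(J_k)}$ over $\mathcal T_k$, with minimum $a_k$. Choose $\hat k$ to maximise $2^{-k}(a_k+1/n)$, and put

$$J=J_{\hat k},\qquad \hat a=a_{\hat k},\qquad \hat\tau=(e_n/\hat a^2)^{1/(2+\gamma)}\in(0,\infty].$$

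If $\hat\tau\ge w$, the block contributes no kernels. Otherwise define the score $B=1_J\,\dot\mu_{\hat k}/\hat a$ and take the kernels

$$|Q|^{-1}1_Q(x)\,B\{t-P(x)\},\qquad Q\in\mathcal Q(\hat\tau),\ Q\subset\mathcal C,\ P\in\mathcal P. \tag{5}$$

Since $\bar\lambda\in\mathcal T_k$, the $a_k$ are bounded, so $\hat\tau\ge n^{-1/2}$ for large $n$. Let $\mathcal M_2$ be the members of $\mathcal M_1$ that fit the kernels from all blocks on part 2.

### 3.4 The final estimator

Take $\hat g$ from any member of $\mathcal M_2$. For a block $\mathcal C$, let $\hat U_{\mathcal C}=\{t-\hat g(x):x\in\mathcal C,\ t\in I(\theta)\}$. For $u\in\hat U_{\mathcal C}$, rounded to $n^{-1}\mathbb Z$, put

$$\hat\lambda_{\mathcal C}(u)=Z_3\big[\,|\mathcal C|^{-1}1_{\mathcal C}(x)K_b\{t-\hat g(x)-u\}\big]. \tag{6}$$

For $t\in I(\theta)$, set $\hat\alpha(x,t)=\hat\lambda_{\mathcal C}\{t-\hat g(x)\}$, where $\mathcal C$ contains $x$. For other $t$, let $u$ be the point of $\bigcup_{\mathcal C}\hat U_{\mathcal C}$ nearest to $t-\hat g(x)$, and set $\hat\alpha(x,t)=\hat\lambda_{\mathcal C}(u)$ for a block with $u\in\hat U_{\mathcal C}$. Truncate $\hat\alpha$ to $[1/L,L]$ and insert it in (3) to estimate the density. If $\mathcal M_1$ or $\mathcal M_2$ is empty, put $\hat\alpha=1$.

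The constraints (4) are open under locally uniform convergence. Suprema and choices of members can therefore be made measurably along a countable dense subset of $\mathcal M(L)$.

## 4 Asymptotic properties

**Assumption A**

1. The smoothness indices satisfy $s,\beta\ge\max(1,d/2)$, and $L\ge4$.
2. Model (2) holds with $(\lambda,g)\in\mathcal M(L)$.
3. For some $\phi_0>0$, we have $P\{X\in S,\ R(t)=1\}\ge\phi_0|S|$ for all Borel sets $S\subset\mathcal X$ and all $t\in I$.

No smoothness is required of the covariate distribution or the filter. The constants $c,C$, the tuning constants and the meaning of "large $n$" depend only on $d,s,\beta,L,H,\theta,\phi_0$ and $K$. In particular, the distribution may change with $n$.

The Fisher information for a shift is an exposure weighted integral of $\dot\lambda^2/\lambda$; see Efron and Johnstone (1990). In a layer it is of the order of $\int\dot\lambda^2$. For an interval $J'$, define the *least information* $a_{J'}(x)^2$ and the *resolution* $\tau_{J'}(x)$ by

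$$a_{J'}(x)=\min\Big\{\|\dot\mu\|_{L^2(J')}:\ \sup_{t\in J'}|\mu(t)-\alpha(x,t)|\le2\rho\delta\Big\},$$

$$\tau_{J'}(x)=\min\big[1,\{e_n/a_{J'}(x)^2\}^{1/(2+\gamma)}\big].$$

The first minimum is over absolutely continuous functions. The subscript "in" refers to $J'=I(\theta)$ and "out" to $J'=I(-\theta)$. Put $\bar\tau=\sup_x\tau_{\rm in}(x)$ and

$$\omega(x,t;\sigma)=\sup_{|v|\le\sigma}|\alpha(x,t+v)-\alpha(x,t)|.$$

The first theorem shows that $\mathcal M_2$ is a confidence set that is valid whether or not $m$ is identified.

**Theorem 1** (The scale function) *Under Assumption A and for large $n$, the following holds with probability at least $1-1/n$. The true pair belongs to $\mathcal M_2$, and every $(\lambda',g')\in\mathcal M_2$ satisfies*

$$\operatorname{osc}_{\mathcal C}(g'-g)\le C\inf_{x\in\mathcal C}\tau_{\rm in}(x)\ \text{ for every block }\mathcal C,\qquad \operatorname{osc}_{\mathcal X}(g'-g)\le C\bar\tau .$$

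*Proof* See Appendix B. □

A poor estimate of $m$ does harm only where the hazard changes quickly.

**Theorem 2** (The conditional hazard inside and beyond the layer) *Under Assumption A and for large $n$, with probability at least $1-1/n$,*

$$|\hat\alpha(x,t)-\alpha(x,t)|\le C\psi+\omega\big(x,t;\min\{C\tau_{\rm in}(x),\theta\}\big)\quad\text{for all }(x,t)\in\mathcal X\times I(\theta),$$

$$|\hat\alpha(x,t)-\alpha(x,t)|\le C\psi+\omega(x,t;C\bar\tau)\quad\text{for all reachable }(x,t).$$

*Proof* See Appendix C. □

For lower bounds we use the *layer design*: the reported covariates are uniform on $\mathcal X$, $\log T=-H$ and $\log U=H$. It satisfies Assumption A.3 with $\phi_0=\exp(-2HL)$.

**Theorem 3** (Local lower bound) *Assume A.1 and the layer design, and fix $\kappa>0$. There are constants $c,C$, depending also on $\kappa$, such that the following holds for large $n$, every $(\lambda,g)\in\mathcal M(L/2)$ and every $(x_0,t_0)\in\mathcal X\times\mathbb R$. Put $\tau=\min\{\tau_{\rm out}(x_0),n^{-\kappa}\}$ and*

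$$\mathcal N=\{(\lambda',g')\in\mathcal M(L):\ \|\lambda'-\lambda\|_\infty\le C\delta,\ \|g'-g\|_\infty\le\tau\}.$$

*Let $\mathcal R$ be the points of $\mathcal X\times\mathbb R$ within $\theta$ of $(x_0,t_0)$ in each coordinate. Then all estimators $\check g$ and $\check\alpha$, even those that use $(\lambda,g)$, satisfy*

$$\sup_{\mathcal N}P\{\operatorname{osc}_{\mathcal X}(\check g-g')\ge c\tau\}\ge\tfrac12,$$

$$\sup_{\mathcal N}P\Big[\sup_{\mathcal R}|\check\alpha-\alpha'|\ge c\big\{\psi+\delta\min(1,\tau/h)+\omega(x_0,t_0;c\tau)\big\}\Big]\ge\tfrac12 .$$

*Proof* See Appendix D. □

Each term of the upper bounds thus reappears in the lower bound. For the bounds involving $\bar\tau$, take $x_0$ where the resolution is nearly worst, and take $t_0$ at the conditional quantile of interest. The comparison is then for the largest error over $x$ at that quantile.

There are three qualifications. The constants differ, including the one inside $\omega$. The upper bounds use the information in $I(\theta)$ and the lower bound uses that in $I(-\theta)$, which matters when the information is concentrated at the ends of the layer. Finally, the lower bound caps the resolution at $n^{-\kappa}$. Both $\theta$ and $\kappa$ may be arbitrarily small. In the worst case these differences do not affect the rate.

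**Theorem 4** (The worst case) *Under Assumption A and for large $n$, on the event of Theorem 2 every $(x,t)\in\mathcal X\times I(2\theta)$ satisfies*

$$|\hat\alpha(x,t)-\alpha(x,t)|\le C\psi+C\,a^{\frac{2s-2}{2s-1}}\,(e_n/a^2)^{\frac1{2+\gamma}},\qquad a=\max\{a_{\rm in}(x),h^{s-1/2}\}. \tag{7}$$

*The expected uniform error on $\mathcal X\times I(2\theta)$ is at most $Cr_n$, where*

$$r_n=\max\big\{e_n^{s/(2s+1+d/\beta)},\ e_n^{\beta/(2\beta+d)}\big\}.$$

*In the layer design, the minimax risk over $\mathcal M(L)$ for this loss is at least $cr_n$.*

*Proof* See Appendix E. □

## 5 Examples

Let $d=1$ and $s=\beta=2$, the setting of Buch-Kromann and Nielsen (2012). Then $\psi=e_n^{2/5}$, $h=e_n^{2/11}$ and $\delta=e_n^{4/11}$, and (7) is of order $e_n^{2/5}a^{-2/15}$.

### 5.1 A fixed distribution with no Pareto layer

Suppose that $(\lambda,g)$ is fixed and that no $\alpha(x,\cdot)$ is constant on $I(\theta)$. By compactness the oscillation of these functions is bounded below. By the Cauchy–Schwarz inequality, so is $a_{\rm in}$ for large $n$. The error is then $O(e_n^{2/5})$ at all reachable points, however irregular the exposure is.

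### 5.2 A Champernowne distribution with a high deductible

In the log-logistic case of the Champernowne family, $\lambda(u)=k/\{1+\pi\exp(-ku)\}$ on the relevant bounded range. Here $k$ is fixed, and $\pi\le1$ is small when the layer lies far above the median. The slope of $\lambda$ is of order $\pi$ on this range, and we extend $\lambda$ with $|\dot\lambda|\le C\pi$.

If $\pi\ge C\delta$, then $a_{\rm in}\asymp a_{\rm out}\asymp\pi$. The local minimax rate for $\log m$ is $(e_n/\pi^2)^{2/5}$, which deteriorates as the deductible rises. The hazard error at all reachable points nevertheless remains $O(e_n^{2/5})$, because $\pi(e_n/\pi^2)^{2/5}\le e_n^{2/5}$. For smaller $\pi$ the hazard error is $O(e_n^{4/11})$. Extrapolation to reachable points beyond the limit is therefore uniformly consistent along this family, up to and including its Pareto limit.

### 5.3 A local departure from a Pareto distribution

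Let $\varphi$ be smooth and supported in $[-2,2]$, with $\varphi(u)=u$ on $[-1,1]$. Take $g=0$ and $\lambda(u)=1+cr^2\varphi(u/r)$, where $Ch\le r\le\theta$. Then $a_{\rm out}\le Cr^{3/2}$. Every function within $O(\delta)$ of $\lambda$ rises by order $r^2$ on $[-r,r]$, so $a_{\rm in}\ge cr^{3/2}$ throughout $\mathcal N$.

By Theorem 3 and (7), the local minimax rate is $e_n^{2/5}r^{-1/5}$. As $r$ varies, it takes every order between $e_n^{2/5}$ and $e_n^{4/11}$.

## 6 Conclusion

For filtered data, the value of the multiplicative model is governed by the least Fisher information near the true hazard. This quantity controls the accuracy for $m$, and through it the accuracy for the conditional density and for the transfer of tail information. One estimator adapts to it without an identification condition.

The theorems assume that the multiplicative model holds and that the smoothness constants are known. They do not cover a further nonparametric correction of the model, and we make no claim that the estimator is efficient to compute.

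## Appendix A: Auxiliary results

If $\|f\|_s\le C$ and $J'$ is an interval of length $r\le1$, then the Lipschitz constant of $f$ on $J'$ satisfies

$$\operatorname{Lip}_{J'}f\le C(\operatorname{osc}_{J'}f+r^s)/r. \tag{8}$$

This is trivial for $s=1$. For $s>1$, the Taylor remainder is $O(r^s)$ with derivative $O(r^{s-1})$, and Markov's inequality applies to the Taylor polynomial. We also use $\|K_r*f-f\|_\infty\le Cr^s$.

*Proof of Lemma 1* The case $V=0$ is immediate, so let $V>0$ and put $\Delta=P-P'$.

First rescale so that $Q$ is the unit cube and $V=1$. Since $\Delta$ has a zero, some partial derivative, say $\partial_1\Delta$, has modulus at least $1/d$ somewhere. Markov's inequality bounds the first two derivatives. Hence $1/(2d)\le|\partial_1\Delta|\le C$ on a subcube of side $c$. Let $z_0$ be the value of $\Delta$ at its centre. When the other coordinates are close enough to the centre, $x_1\mapsto\Delta(x)$ is monotone on this subcube and covers a fixed interval around $z_0$.

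Change variables and undo the scaling. We obtain an interval $[z_0-2r,z_0+2r]\subset[-V,V]$, with $r\ge cV$, on which the law of $\Delta$ under the uniform distribution on $Q$ has density at least $c/r$.

Let $\xi$ be uniform on $[-r,r]$. For each $|z|\le r$, reweighting gives a probability density $p_z\le C/|Q|$ on $Q$ under which $\Delta$ has the law of $z_0+z+\xi$.

Put $\bar f=K_h*f$. Call the integrals of a kernel against $f(t-P)$ and $f(t-P')$ its two responses. The kernel

$$W_{u,z}(x,t)=p_z(x)K_h\{t-P(x)-u\}$$

has responses $\bar f(u)$ and $\mathbb E\bar f(u+z+z_0+\xi)$. Therefore $W_{u,z}-W_{u+z,0}$ has responses $\bar f(u)-\bar f(u+z)$ and $0$. The kernel $p_0(x)K_h\{t-P'(x)\}$ has responses $\mathbb E\bar f(-z_0-\xi)$ and $\bar f(0)$.

Let $M=\lceil V/r\rceil\le C$ and $\zeta=-(z_0+\xi)/M$, so that $|\zeta|\le r$. By telescoping,

$$W=p_0(x)K_h\{t-P'(x)\}+\mathbb E\sum_{k=0}^{M-1}\big(W_{k\zeta,\zeta}-W_{(k+1)\zeta,0}\big)$$

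has both responses equal to $\bar f(0)$. The support and norm bounds hold term by term. □

**Lemma 2** *Assume A and fix $A>0$. For sufficiently large $C_0$ and $C_*$ and for large $n$, the true pair fits any given list of at most $n^A$ nonzero kernels with probability at least $1-2n^{-2}$.*

*Proof* We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor 1993). For a class of events with shatter coefficient $\mathbb S$ and an empirical measure $P_{n'}$, it states that

$$\Pr\big\{\sup(P-P_{n'})/\sqrt P>y\big\}\le4\,\mathbb S(2n')\exp(-n'y^2/4).$$

Take $n'=\lfloor n/3\rfloor$ and the events $\{X\in S,\ R(t)=1\}$, where $S$ is a cell and $t\in I$. Then $\mathbb S(2n')\le n(4n+1)$. With $y^2=\phi_0C_0e_n/4$ and $C_0$ large, every cell has at least $\log n$ claims at risk at all $t\in I$, except on an event of probability $n^{-2}$.

By the norming property, the weighted sum of squares of a polynomial is at least a quarter of its squared supremum on the cube. The reproducing kernel of the least squares fit is therefore bounded by 4. It follows that, always,

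$$\sum_i|l_i(x,t)|\le4q^d,\qquad |l_i(x,t)|\le4/\log n,\qquad \int|l_i(x,t)|\,dx\le C/n .$$

The function $\alpha(\cdot,t)$ has bounded Hölder norm of order $\min(s,\beta)\ge d/2$, and the cubes have side $O(e_n^{1/d})$. Outside the exceptional event, polynomial reproduction shows that the compensator of $Z_j(W)$ differs from $\int W\alpha$ by at most $Ce_n^{1/2}\|W\|_{L^2}$.

The martingale part has predictable integrands $\int Wl_i\,dx$. Its jumps are bounded by $K_0=C\|W\|_\infty/n$. By the Cauchy–Schwarz inequality, its predictable variation is at most $v_0=C\|W\|_{L^2}^2/n$. Such a martingale exceeds $y$ in modulus with probability at most $2\exp[-y^2/\{2(v_0+K_0y)\}]$; see van de Geer (1995, Lemma 2.1). A union bound finishes the proof. □

## Appendix B: Proof of Theorem 1

The three lists in Sect. 3 have at most $n^A$ elements, with $A$ depending only on $d$ and $\beta$. Apply Lemma 2 to each list conditionally on the earlier parts of the sample. With probability at least $1-1/n$, the true pair fits all three. The rest of the argument is deterministic.

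Fix a block $\mathcal C$ and use the normalisation of Sect. 3.3, so that $|g|\le\vartheta$ on $\mathcal C$. In this appendix $(\lambda,g)$ and $(\lambda',g')$ are arbitrary members of $\mathcal M_1$. Since $e_n/h^{1+\gamma}=\delta^2$, each kernel in the first list satisfies

$$\Big|\int W(\alpha-\alpha')\Big|\le C(c_0)\,\delta. \tag{9}$$

Fix $c_1\le1/15$ with $15c_1\int|\dot K|\le1/10$. We next choose $c_0\le c_1$, and then $\rho$.

The first step shows that two members can disagree noticeably about $g$ only if the hazard is nearly invariant under the corresponding shifts.

**Lemma 3** *For sufficiently small $c_0$, if $\operatorname{osc}_{\mathcal C}(g-g')\ge c_1h$, then $|\lambda(u+v)-\lambda(u)|\le C\delta$ whenever $|v|\le\operatorname{osc}_{\mathcal C}(g-g')$ and $u,u+v\in I(3\vartheta)$.*

*Proof* Put $D=g-g'$ and

$$E(r)=\sup\{|\lambda(u)-\lambda'(u+D(x))|:\ x\in\mathcal C,\ u\in I(r)\}.$$

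If $|v|\le\operatorname{osc}_{\mathcal C}D$, continuity gives $x,x'\in\mathcal C$ with $D(x)=v+D(x')$. Comparing both $\lambda(u)$ and $\lambda(u+v)$ with $\lambda'(u+D(x))$ yields

$$|\lambda(u+v)-\lambda(u)|\le2E(r),\qquad u,u+v\in I(r). \tag{10}$$

Thus $\lambda$, and also each $\lambda'(\cdot+D(x))$, oscillates by at most $CE(r)/c_1$ on subintervals of $I(r)$ of length $h$. By (8), these functions have Lipschitz constant at most $C\{E(r)/c_1+\delta\}/h$ on $I(r)$.

Let $\eta=C'h^{1/\beta}$ with $C'$ large, and let $2\vartheta\le r\le3\vartheta$. Take $u_0\in I(r+\eta)$ and $x_0\in Q\subset\mathcal C$ with $Q\in\mathcal Q(\sigma_1)$. Choose $P$ and $P'$ within $\sigma_1$ of $u_0+g$ and $u_0+D(x_0)+g'$ on $Q$. These two functions agree at $x_0$, so the adjustment $z$ of Sect. 3.2 is at most $2\sigma_1$ in modulus. Since $D$ is Lipschitz, $|P-P'-z|\le Ch^{1/\beta}$ on $Q$. The corresponding kernel $W$ is therefore supported in $\mathcal X\times I$.

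On its support, replace $\alpha$ by $\lambda(u_0+t-P)$ and $\alpha'$ by $\lambda'(u_0+D(x_0)+t-P'-z)$. The arguments move by at most $3\sigma_1$. They stay within $\eta$ of $u_0$ and $u_0+D(x_0)$, respectively, so the Lipschitz bounds apply. By Lemma 1, $W$ integrates the replacements to $\lambda(u_0)+O(\delta)$ and $\lambda'(u_0+D(x_0))+O(\delta)$. Together with (9), this gives

$$E(r+\eta)\le C(c_0)\,\delta+C(c_0/c_1)E(r),$$

where the last constant $C$ does not depend on $c_0$. Choose $c_0$ so that $Cc_0/c_1\le1/2$. Iterate $\lfloor\vartheta/\eta\rfloor$ times from $E(2\vartheta)\le2L$. The number of steps grows like a power of $n$, so $E(3\vartheta)\le C\delta$. Now apply (10). □

Put $\bar w=\max(w,3c_1h)$. The second step shows that every relevant shift of every member lies in the tube, up to a term with little information.

**Lemma 4** *For sufficiently large $\rho$, every member of $\mathcal M_1$ and every $|v|\le3\bar w$ admit a decomposition $\lambda(\cdot+v)=f_1+f_2$ on $J$, with $f_1\in\mathcal T_{\hat k}$ and $\|\dot f_2\|_{L^2(J)}\le(\hat a+1/n)/4$.*

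*Proof* Let $\nu$ be the law of $P_*-g$ under the uniform distribution on $Q_*$. It is supported in $[-2\bar w,2\bar w]$. Apply (9) with $P=P'=P_*+u$ for $u\in n^{-1}\mathbb Z$, and use Lipschitz continuity between grid points. This gives

$$\bar\lambda(u)=\int\lambda(u+z)\,\nu(dz)+O(\delta),\qquad u\in I(3\vartheta). \tag{11}$$

Suppose first that $w>3c_1h$. By the triangle inequality, some member has $\operatorname{osc}_{\mathcal C}(g-g')\ge w/3$. We have $J\subset I(10\vartheta)$ and $3w\le6\vartheta$. Lemma 3, used in at most 15 steps, therefore gives $|\lambda(u+v)-\lambda(u+z)|\le C\delta$ for $u\in J$ and $|z|\le2w$. By (11), $\lambda(\cdot+v)\in\mathcal T_{\hat k}$ when $\rho$ is large. Take $f_2=0$.

Otherwise $\bar w=3c_1h$. Put $f=\lambda(\cdot+v)$ and define

$$(SF)(u)=\int\Big\{K_h(y)-\int K_h(y-z+v)\,\nu(dz)\Big\}F(u+y)\,dy .$$

Since $|z-v|\le15c_1h$, the kernel of $S$ is supported in $[-2h,2h]$ and has $L^1$ norm at most $1/10$. By (11),

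$$f=\bar\lambda+\epsilon+Sf\quad\text{on }J_{k_n},\qquad \|\epsilon\|_\infty\le C\delta .$$

The $a_k$ are bounded, so $\hat k\le C\log n$, and $M=k_n-\hat k$ grows like a power of $n$. Each application of $S$ uses the next interval $J_k$. Hence, on $J$,

$$f=\sum_{j=0}^{M-1}S^j(\bar\lambda+\epsilon)+S^Mf .$$

Define $f_2=\sum_{j=1}^{M-1}S^j\mu_{\hat k+j}$ and $f_1=f-f_2$. The choice of $\hat k$ gives $a_{\hat k+j}\le2^j(\hat a+1/n)$. Since $S$ commutes with differentiation,

$$\|\dot f_2\|_{L^2(J)}\le\sum_{j\ge1}5^{-j}(\hat a+1/n)=(\hat a+1/n)/4 .$$

Moreover, $f_1$ has Lipschitz constant at most $L+2L/9$, and

$$|f_1-\bar\lambda|\le\rho\delta/9+C\delta+10^{-M}L\le\rho\delta$$

when $\rho$ is large. □

We now complete the proof. Apply Lemma 4 to the true pair with $v=0$. The function $\mu_{\hat k}+f_2$ is within $2\rho\delta$ of $\lambda$ on $J$, and $J$ contains $I(\theta)-g(x)$ for every $x\in\mathcal C$. Thus $a_{\rm in}(x)\le2\hat a+1/n$. If $\tau_{\rm in}(x)<1$, then $a_{\rm in}(x)>e_n^{1/2}$ and so $\hat a\ge a_{\rm in}(x)/4$. In all cases,

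$$\min(1,\hat\tau)\le C\tau_{\rm in}(x),\qquad x\in\mathcal C. \tag{12}$$

If $\hat\tau\ge w$, the bound on $\mathcal C$ follows at once. Assume that $\hat\tau<w$, which implies $\hat a>1/n$.

Because $\mu_{\hat k}$ minimises $\|\dot\mu\|_{L^2(J)}$ over a convex set, $\int B\dot f_1\ge\hat a$ for every $f_1\in\mathcal T_{\hat k}$. Also $\|B\|_{L^2}=1$. By Lemma 4, for every member the function $G(v)=\int B(u)\lambda(u+v)\,du$ satisfies

$$\dot G(v)\ge\hat a/2,\qquad |v|\le3w. \tag{13}$$

We have $e_n/\hat\tau^\gamma=\hat a^2\hat\tau^2$ and $\|B\|_\infty\le2L/\hat a$. The tolerance in (4) for the kernels (5) is therefore at most $C\hat a\hat\tau$.

Take two members of $\mathcal M_2$, with functions $G$ and $G'$, and put $D=g'-g$. Then $|D|\le w$ on $\mathcal C$. On a cube $Q\in\mathcal Q(\hat\tau)$ in $\mathcal C$, choose $P\in\mathcal P$ with $0\le P-g'\le2\hat\tau$. Its kernel is supported in $\mathcal X\times I$, since $|P|\le5\vartheta$. It integrates $\alpha'$ to the average of $G'(P-g')$ over $Q$, and $\alpha$ to the average of $G(P-g)$. By monotonicity,

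$$G(\max_QD+2\hat\tau)\ge G'(0)-C\hat a\hat\tau .$$

On any cube $Q'$ of the same subdivision, a polynomial just below $g'$ gives in the same way

$$G(\min_{Q'}D-2\hat\tau)\le G'(0)+C\hat a\hat\tau .$$

By (13), $\min_{Q'}D-\max_QD\le C\hat\tau$ for all $Q,Q'$ in $\mathcal C$. With $z=\max_{Q'}\min_{Q'}D$, every cube therefore contains a point where $|D-z|\le C\hat\tau$.

On any cube formed by $q^d$ adjacent cubes, $D-z$ is within $C\hat\tau$ of a polynomial. The norming property gives $|D-z|\le C\hat\tau$ throughout $\mathcal C$. With (12), this proves the bound on each block. The bound on $\mathcal X$ follows by summing over the fixed number of closed blocks, whose union is connected. □

## Appendix C: Proof of Theorem 2

Work on the event of Appendix B, and put $D=\hat g-g$. The tolerance in (4) for the kernels (6) is $O(\psi)$. The smoothing bias is $O(b^s)=O(\psi)$ and the rounding error is $O(1/n)$. Hence

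$$\hat\lambda_{\mathcal C}(u)=|\mathcal C|^{-1}\int_{\mathcal C}\lambda\{u+D(y)\}\,dy+O(\psi),\qquad u\in\hat U_{\mathcal C}. \tag{14}$$

For $x\in\mathcal C$ and $u=t-\hat g(x)$, the argument of $\lambda$ differs from $t-g(x)$ by $D(y)-D(x)$. This is at most $\min\{C\tau_{\rm in}(x),2\vartheta\}$ in modulus, which proves the first bound.

If $t-g(x)=t'-g(x')$ with $t'\in I(\theta)$, then $t-\hat g(x)$ is within $\operatorname{osc}_{\mathcal X}D$ of $t'-\hat g(x')$. The point $u$ chosen in Sect. 3.4 is at least as close. The arguments in (14) are then within $2\operatorname{osc}_{\mathcal X}D\le C\bar\tau$ of $t-g(x)$, which proves the second bound. Truncation to $[1/L,L]$ cannot increase either error. □

## Appendix D: Proof of Theorem 3

We use the following consequence of Theorem 2.5 in Tsybakov (2009). Suppose that $M+1$ parameters are pairwise at semi-distance at least $2r$, and that each has Kullback–Leibler divergence at most $(\log M)/10$ from the first. If $M$ is large, every estimator errs by at least $r$, with probability at least $1/2$, under one of them.

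In the layer design, the divergence between two members of $\mathcal M(L)$ is

$$n\iint P'\{R(t)=1\mid X=x\}\{\alpha'\log(\alpha'/\alpha'')-\alpha'+\alpha''\}\,dx\,dt\le nL\|\alpha'-\alpha''\|_{L^2(\mathcal X\times I)}^2 .$$

Put $u_0=t_0-g(x_0)$ and $J'=I(-\theta/2)-g(x_0)$. Let $\chi$ denote a smooth bump supported in the centred unit cube, with $0\le\chi\le1=\chi(0)$.

*Step 1: perturbing $g$.* Let $\sigma\le\tau$, and suppose that $(\mu,g)\in\mathcal N$ and

$$\|\dot\mu\|_{L^2(J')}^2\le Ce_n\sigma^{-2-\gamma}. \tag{15}$$

Take a cube in $\mathcal X$ that contains $x_0$ and has a fixed side of at most $\theta$, so small that $g$ oscillates on it by at most $\theta/4$. Place in it $M\asymp\sigma^{-\gamma}$ disjoint cubes of side $\sigma^{1/\beta}$, with centres $x_j$. For $|v|\le c\sigma$, put $g_0=g$ and

$$g_j=g-v\,\chi\{(x-x_j)/\sigma^{1/\beta}\}.$$

For small $c$, all $(\mu,g_j)$ belong to $\mathcal N$. Their divergences from $(\mu,g_0)$ are at most

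$$nL\sigma^\gamma v^2\|\dot\mu\|_{L^2(J')}^2\le Cc^2\log n .$$

Since $\sigma\le n^{-\kappa}$, this is at most $(\log M)/10$ for small $c$.

The functions $g_j$ differ pairwise by at least $|v|$ in oscillation. At $(x_j,u_0+g(x_j))\in\mathcal R$, hypothesis $j$ has hazard $\mu(u_0+v)$ and all others have hazard $\mu(u_0)$. We obtain the lower bounds $|v|/2$ for $g$ and $|\mu(u_0+v)-\mu(u_0)|/2$ for the hazard.

*Step 2: a least favourable hazard.* Translate the minimiser in the definition of $a_{\rm out}(x_0)$ to $I(-\theta)-g(x_0)$, extend it by $\lambda$, and call the result $\lambda_0$. Put $\lambda_1=K_{Ah}*\lambda_0$ for a large constant $A$. Then

$$\|K_{Ah}*\lambda\|_s\le3L/4,\qquad \|K_{Ah}*(\lambda_0-\lambda)\|_s\le C\rho A^{-s}\le L/8 .$$

Also $\|\lambda_1-\lambda\|_\infty\le C\delta$ and $\|\dot\lambda_1\|_{L^2(J')}\le\frac32a_{\rm out}(x_0)$. Step 1 applies to $\mu=\lambda_1$ with $\sigma=\tau$. This proves the assertion about $g$. For the hazard it gives the lower bound $\omega_1/2$, where

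$$\omega_1=\sup_{|v|\le c\tau}|\lambda_1(u_0+v)-\lambda_1(u_0)|.$$

Applying (8) to $\lambda-\lambda_1$ shows that

$$\omega(x_0,t_0;c\tau)\le\omega_1+C\delta\min(1,\tau/h). \tag{16}$$

*Step 3: adding a narrow feature.* With $\varphi$ as in Sect. 5.3 and $c'$ small, put $\lambda_2=\lambda_1+c'\delta\varphi\{(u-u_0)/h\}$. Since $\delta^2/h=e_nh^{-2-\gamma}$, condition (15) holds for $\mu=\lambda_2$ with $\sigma=\min(\tau,h)$. Step 1 with $v=c\sigma$ gives the lower bound

$$\{cc'\delta\min(1,\tau/h)-\omega_1\}/2 .$$

*Step 4: the one-dimensional term.* Keep $g$ fixed. Add to $\lambda$ one of $M\asymp1/b$ disjoint bumps $c\psi\chi\{(u-u_j)/b\}$ with $|u_j-u_0|\le\theta$. The divergences are at most $Cc^2n\psi^2b=Cc^2\log n$. For small $c$, this gives the lower bound $c\psi/2$.

The largest of the bounds in Steps 2–4 is at least a constant times $\psi+\delta\min(1,\tau/h)+\omega_1$. The theorem follows from (16). □

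## Appendix E: Proof of Theorem 4

Fix $x$ and write $a_0=a_{\rm in}(x)\le C$. By the definition of $a_0$ and the Cauchy–Schwarz inequality, $\alpha(x,\cdot)$ oscillates by at most $a_0r^{1/2}+4\rho\delta$ on any subinterval of $I(\theta)$ of length $r$. For $t\in I(2\theta)$, the shifts in the first bound of Theorem 2 stay in $I(\theta)$.

If $a_0\ge h^{s-1/2}$, apply (8) with $r=\min\{\theta,a_0^{2/(2s-1)}\}\ge h$. The Lipschitz constant of $\alpha(x,\cdot)$ on $I(\theta)$ is then at most $Ca_0^{(2s-2)/(2s-1)}$, which gives (7).

If $a_0<h^{s-1/2}$, the modulus in Theorem 2 is at most $C\delta+Ca_0\tau_{\rm in}(x)^{1/2}$. The function $a\mapsto a(e_n/a^2)^{1/(4+2\gamma)}$ is increasing and equals $\delta$ at $a=h^{s-1/2}$. The modulus is therefore $O(\delta)$, which is (7) in this case.

The second term in (7) is a power of $a$, and $h^{s-1/2}\le a\le C$. Its values at the two ends are of order $\delta$ and $e_n^{1/(2+\gamma)}$. Since $\psi\le\delta$ and the exceptional event contributes at most $L/n$, the risk is at most $Cr_n$.

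For the lower bound, apply Theorem 3 with $g=0$, $t_0=0$ and $\kappa$ so small that $n^{-\kappa}\ge h$. The centre $\lambda=1$ has $a_{\rm out}=0$ and gives $c\delta$. The centre $\lambda=1+c\varphi$ has $a_{\rm out}\le C$ and a fixed nonzero slope near zero, and gives $ce_n^{1/(2+\gamma)}$. □
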